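# A note on the undecidability of convergence in convex Benders Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

No algorithm can decide whether Benders Decomposition, run in exact arithmetic, converges to the optimum of a convex quadratically constrained problem satisfying Slater's condition. With least-norm multipliers the question is $\Pi_2$-complete. This holds for one fixed objective and 13 fixed constraints in 24 linking variables and one subproblem variable. Only the polytope of the linking variables varies, and every master problem has a unique solution. In the same family, convergence can be slower than any prescribed computable rate. A smaller family gives undecidability for every choice of multipliers. Termination of the feasibility restoration algorithm of Grothey, Leyffer and McKinnon is also undecidable.

**Keywords:** Benders Decomposition, Feasibility Cuts, Convex Programming, Undecidability.

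## 1 Introduction

Grothey, Leyffer and McKinnon [6] found a convex problem on which Benders Decomposition approaches the feasible region from outside and converges to a non-stationary point. This note shows that their example cannot be completed to an effective description of when the method works.

We first fix the algorithm. The problems have the form

$$
(P)\qquad \text{minimize } f(x,y)\quad\text{subject to}\quad c(x,y)\le 0,\quad (x,y)\in X\times Y,
$$

with linking variables $y\in\mathbb R^d$, and they satisfy the following assumptions.

**A1** $f$ and all $c_j$ are convex rational polynomials of degree at most two.

**A2** $X$ and $Y$ are rational polytopes.

**A3** Some point of $X\times Y$ satisfies $c(x,y)<0$.

These imply the assumptions of [6]. For $y\in\mathbb R^d$ put

$$
v(y)=\min\{f(x,y): x\in X,\ c(x,y)\le0\},\qquad v_0(y)=\min_{x\in X}\|c^+(x,y)\|,
$$

where $c^+=\max(0,c)$ and the norm is any one of $l_1,l_2,l_\infty$. A point $y\in Y$ is *feasible* if $v_0(y)=0$. At a feasible iterate $\hat y$, a solution $\hat x$ and a multiplier $\lambda$ of the subproblem give the optimality cut

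$$
\eta\ge v(\hat y)+\Big(\nabla_yf(\hat x,\hat y)+\sum_j\lambda_j\nabla_yc_j(\hat x,\hat y)\Big)^T(y-\hat y).
$$

At an infeasible iterate, a subgradient $\psi\in\partial v_0(\hat y)$ gives the feasibility cut $0\ge v_0(\hat y)+\psi^T(y-\hat y)$. The next iterate solves the master problem, which minimizes $\eta$ subject to $y\in Y$ and all cuts so far.

An *instance* is a problem together with a feasible rational starting point $y^{(0)}$. Its *standard run* uses exact arithmetic and makes every choice of solution, multiplier or subgradient by least Euclidean norm. Let $L^k$ be the value of the master problem after iteration $k$, and let $U^k=\min_{i\le k}v(y^{(i)})$. If a feasible subproblem has no multiplier, the run breaks off and $U^k$ keeps its last value. A run *solves* the instance if $U^k$ tends to the optimal value $f^*$.

Sufficient conditions for convergence are due to Geoffrion [5] and to Flippo and Rinnooy Kan [4]. It is observed in [6] that these do not cover general convex problems with infeasible subproblems. Tamm and Kronqvist [12] study a related failure of outer approximation, caused by a missing constraint qualification. The simplex method is known to be able to solve PSPACE-complete problems along its path [3], but we know of no published undecidability result for convex Benders Decomposition.

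Two ingredients below are borrowed. One is the simulation of machines by planar piecewise affine maps [2, 9]; see [1] for $\Pi_2$-completeness in that setting. The other is the realization of a piecewise affine map by a parametric linear program, through a difference of convex functions [7]. The new step is to use valid feasibility cuts as a rewritable memory, although no cut is ever deleted, and to use optimality cuts to restart the computation.

Section 2 gives the construction and its consequences for the standard run. Section 3 treats arbitrary multipliers, the restoration of [6], and the decidable case of one linking variable.

## 2 Feasibility cuts that compute

The mechanism is visible in the constraint $s^2+b\le0$. Its linearization at $s=a$ is $b\le a^2-2as$. A later master problem that holds $s=0$ and maximizes $b$ reads the number $a^2$, and a new cut with smaller $|a|$ overwrites that number. Ten such *registers* are used. They form two *banks*, $\{1,\dots,5\}$ and $\{6,\dots,10\}$, denoted by $A$ and $B$ in either order. For $b\in\mathbb R^{10}$, the part in bank $A$ is $b_A$ and its first entry is $b_{A,1}$.

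Let $\mathcal M$ be a two-counter machine with instructions $0,\dots,m-1$ and halting label $m$. An instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. The configuration with label $i$ and counters $n_1,n_2$ is identified with the point

$$
z=\Big(4^{-n_1},\ \frac{2i+1-4^{-n_2}}{2m+1}\Big)\in[0,1]^2 .
$$

On input $n$ the machine starts with $i=0$, $n_1=n$, $n_2=0$, that is, at $z=(4^{-n},0)$.

Define

$$
\ell(z)=(1,\ 2+z_1,\ 4+z_1,\ 6+z_2,\ 8+z_2),\qquad
D\beta=\Big(\beta_1,\ \frac{\beta_3-\beta_2}4-3\beta_1,\ \frac{\beta_5-\beta_4}4-7\beta_1\Big).
$$

A vector $\beta\in\mathbb R^5$ is a *record of $z$ at scale $\gamma>0$* if

$$
D\beta=\gamma(1,z),\qquad \beta_{i+1}\ge1.3\,\beta_i\quad(1\le i\le 4),\qquad\beta_5\le81\gamma .
$$

For $z\in[0,1]^2$ and $\alpha>0$, squaring the entries of $\alpha\ell(z)$ gives a record of $z$ at scale $\alpha^2$. Thus a linear map recovers $z$, in homogeneous coordinates, from what the registers store.

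**Lemma 2.1** From $\mathcal M$ one can compute a rational $\tau\in(0,10^{-5}]$ and functions $G_0,\dots,G_{10}:\mathbb R^{10}\to[0,\infty)$ with the following properties. Each $G_j$ is a maximum of finitely many rational linear forms of $l_1$ norm at most $1/100$. For either order of the banks, the map $\Phi=(G_j-G_0)_{j=1}^{10}$ satisfies:

(a) If $b_{A,1}\le0$, then $\Phi_B(b)=0$.

(b) Let $Db_A=\gamma(1,z)$ with $\gamma>0$ and $\|z\|_\infty\le100$. If $b_{B,1}\le\gamma$, or $z$ is a halting configuration, or $z=(-1,0)$, then $\Phi_B(b)=0$.

(c) Let $Db_A=\gamma(1,z)$ with $\gamma>0$, where $z$ is a configuration with successor $z^+$. If $b_{B,1}\ge2\gamma$, then $\Phi_B(b)=\tau\gamma\,\ell(z^+)$.

**Proof:** Fix a label $i<m$, and let each of $4^{-n_1}$ and $4^{-n_2}$ range over either $\{1\}$ or $[0,1/4]$. This gives $4m$ possibly degenerate rectangles $R=[\xi_0,\xi_1]\times[\zeta_0,\zeta_1]\subset[0,1]^2$, which cover the non-halting configurations. They have $l_\infty$ distance at least $\delta=1/(4m+2)$ from each other, from all halting configurations and from $(-1,0)$.

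On the configurations in $R$, the map $z\mapsto z^+$ is rational and affine. So there is a rational linear map $\Lambda_R$ with $\Lambda_R(1,z)=\ell(z^+)$ for these configurations. Writing $Db_A=(\gamma,\xi,\zeta)$, set

$$
\rho_{R,A}(b)=\max\{0,\ -\gamma,\ 2\gamma-b_{B,1},\ \gamma\xi_0-\xi,\ \xi-\gamma\xi_1,\ \gamma\zeta_0-\zeta,\ \zeta-\gamma\zeta_1\}.
$$

Let $H=100\,\delta^{-1}\max_R\|\Lambda_R\|_\infty$. With componentwise maxima, define

$$
\Phi_B(b)=\tau\max\Big\{0,\ \max_R\big[\Lambda_RDb_A-H\rho_{R,A}(b)\mathbf 1\big]\Big\}.
$$

The bracket is nonpositive whenever $\rho_{R,A}\ge\delta\|Db_A\|_\infty/100$. In case (a), $\rho_{R,A}\ge\max\{|\gamma|,|\xi|-|\gamma|,|\zeta|-|\gamma|\}\ge\frac12\|Db_A\|_\infty$ for every $R$. In case (b), $\rho_{R,A}\ge\delta\gamma$ for every $R$. In case (c) the last bound holds except for the rectangle containing $z$, where $\rho_{R,A}=0$. This proves (a)–(c).

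Finally put $G_0=\tau H\sum_{R,A}\rho_{R,A}$ and $G_j=G_0+\Phi_j$. Adding $G_0$ inside the maxima cancels the negative multiple of $\rho_{R,A}$ in each bracket. Hence every $G_j$ is nonnegative and is a maximum of linear forms. These forms are proportional to $\tau$, so a small $\tau$ gives the norm bound. $\square$

The linking variables are

$$
y=(w,q_1,q_2,b_1,\dots,b_{10},t_0,\dots,t_{10})\in\mathbb R^{24}.
$$

Write $s_j=t_j-t_0$ and

$$
g_1=w^2-q_1,\qquad g_2=w^2+q_1^2-q_2 .
$$

Let $\kappa=(1,4,12,36,64,200,800,3200,7200,12800)$, whose entries sum to $24317$. Let $\kappa'_3=4$ and $\kappa'_j=0$ for $j\ne3$. Define twelve convex quadratics

$$
e_j=s_j^2+b_j+\kappa_jg_1+\kappa_j'g_2\quad(1\le j\le10),\qquad e_{11}=10^6g_1,\qquad e_{12}=10^5g_2 .
$$

All of them vanish at the points

$$
p_n=(w_n,\ w_n^2,\ w_n^2+w_n^4,\ 0,\dots,0),\qquad w_n=(-1/2)^n,\quad n\ge0 .
$$

Consider the problem

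$$
(P_{\mathcal M})\ \begin{cases}
\text{minimize}& f=10^6w^2+10^5q_1+100q_2-\sum_{j=1}^{10}b_j+\sum_{j=0}^{10}t_j\\
\text{subject to}& e_j(y)-x\le0\quad(1\le j\le12)\\
& x/20\le0\\
& x\in[-1,10^7],\quad y\in Y_{\mathcal M},
\end{cases}
$$

started at $y^{(0)}=p_0$. The polytope $Y_{\mathcal M}$ is given by

$$
-\tfrac12\le w\le1,\quad \|y\|_\infty\le10^5,\quad t_j\ge G_j(b)\ \ (0\le j\le10),\quad \nabla e_j(p_0)^T(y-p_0)\le0\ \ (1\le j\le12).
$$

Only $Y_{\mathcal M}$ depends on the machine. A point $y\in Y_{\mathcal M}$ is feasible exactly when all $e_j(y)\le0$. Assumption **A3** holds at $x=-\frac12$, $y=(0,1,2,0,\dots,0)$.

At a feasible point, $g_1,g_2\le0$, $q_i\ge|g_i|$, $t\ge0$ and $b_j\le\kappa_j|g_1|+\kappa_j'|g_2|$. Hence $f\ge10^6w^2$ there. So the origin is optimal with $f^*=0$, while each $p_n$ is feasible and, by convexity, non-stationary.

**Lemma 2.2** Suppose that $0<e_j(\hat y)<10^7$ and $e_i(\hat y)<0.9\,e_j(\hat y)$ for all $i\ne j$. Then $v_0$ is differentiable at $\hat y$, and the feasibility cut is the linearization of $e_j\le0$ at $\hat y$.

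**Proof:** The hypotheses persist for $y$ near $\hat y$. Put $E=e_j(y)$. The choice $x=E$ has residual norm $E/20$, and every $x<0.9E$ or $x>E$ is worse. Thus

$$
v_0(y)=\min_{0.9E\le x\le E}\|(E-x,\ x/20)\|,
$$

which is a fixed positive multiple of $e_j(y)$. $\square$

From now on the last twelve inequalities of $Y_{\mathcal M}$ are counted as feasibility cuts made at $p_0$. The linearization of $e_j\le0$ at a point $y'$ can be written $e_j(y)\le h_j(y-y')$, where $h_j$ is the quadratic part of $e_j$:

$$
h_j=s_j^2+(\kappa_j+\kappa_j')w^2+\kappa_j'q_1^2\quad(j\le10),\qquad h_{11}=10^6w^2,\qquad h_{12}=10^5(w^2+q_1^2).
$$

Let $\Gamma_j(y)$ be the minimum of $h_j(y-y')$ over the points $y'$ at which $e_j$ has been linearized so far. Together these cuts say $e_j(y)\le\Gamma_j(y)$.

The master problem is *in round* $n\ge1$ if the following hold.

**R1** Its optimality cuts are the tangent planes of $f$ at $p_0,\dots,p_{n-1}$.

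**R2** Each feasibility cut linearizes some $e_j$ at a point $y'$ with $w'\in\{w_0,\dots,w_n\}$, $\|s'\|_\infty\le1/100$ and, unless $j=11$, $q_1'=w'^2$.

**R3** The linearizations of all $e_j$ at $p_{n-1}$ are among its cuts.

The round is at its *beginning* if no cut has $w'=w_n$. Since $f$ does not depend on $x$, the least-norm multiplier at any feasible point is zero, and the optimality cut is the tangent plane of $f$. In particular, the cut at $y^{(0)}$ begins round 1.

**Lemma 2.3** In round $n$, suppose that $y$ satisfies

$$
w=w_n,\quad q_1\le w_n^2,\quad \|s\|_\infty\le|w_n|,\quad\|y\|_\infty\le10^5,\quad t=G(b),\quad e_j(y)=\Gamma_j(y)\ \ (1\le j\le12).
$$

Then $y$ is the unique solution of the master problem.

**Proof:** The point lies in $Y_{\mathcal M}$ and satisfies all feasibility cuts. For each $j$ choose a cut attaining $\Gamma_j(y)$. This cut has $|w'|\le4|w_n|$. Indeed, if $i\le n-3$, then

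$$
(w_n-w_i)^2\ge81w_n^2,\qquad (w_n-w_{n-1})^2=9w_n^2,\qquad |q_1-w_i^2|\ge|q_1-w_{n-1}^2| .
$$

As $s_j^2\le w_n^2$, the cut at $p_{n-1}$ gives a smaller value of $h_j$ than any cut with $w'=w_i$.

Also choose a linear form $a_j^Tb$ attaining each $G_j(b)$. Up to constant terms, the 23 chosen constraints are as follows, where each row has its own point $y'$:

$$
\begin{aligned}
q_1&\ge2w'w, & -b_j&\ge2(\kappa_j+\kappa_j')w'w+(2\kappa_j'q_1'-\kappa_j)q_1-\kappa_j'q_2+2s_j'(t_j-t_0),\\
q_2&\ge2w'w+2q_1'q_1, & t_j&\ge a_j^Tb .
\end{aligned}
$$

With $u=(q_1,q_2,-b,t)$ they take the form $u\ge Nu+w\nu+\text{const}$, and all are tight at $y$.

Let $\omega=(10^5,100,1,\dots,1)$. The entries of $\omega^T|N|$ are at most $24525$ for $q_1$, $4$ for $q_2$, $0.11$ for each $b_j$ and $0.2$ for each $t_j$. Thus $\omega^T|N|\le\omega^T/3$. It follows that $I-N$ is invertible and that $\pi^T=\omega^T\sum_{i\ge0}N^i$ satisfies

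$$
\pi^T(I-N)=\omega^T,\qquad \omega/2\le\pi\le3\omega/2 .
$$

Moreover,

$$
|\pi^T\nu|\le\tfrac32\cdot8|w_n|\,(10^5+100+24321)<2\cdot10^6|w_n| .
$$

By **R1**, the master problem minimizes $10^6\mu(w)+\omega^Tu$, where $\mu(w)=\max_{i<n}(2w_iw-w_i^2)$. For $n\ge2$, the terms $i=n-1$ and $i=n-2$ both attain this maximum at $w_n$, with slopes $-4w_n$ and $8w_n$. Therefore

$$
\mu(\tilde w)-\mu(w_n)\ge4|w_n|\,|\tilde w-w_n| .
$$

For $n=1$ the same holds because $\tilde w\ge-\frac12$.

Any point $(\tilde w,\tilde u)$ allowed by the master problem has slacks $\sigma=(I-N)(\tilde u-u)-(\tilde w-w_n)\nu\ge0$. Since $\omega^T(\tilde u-u)=\pi^T\sigma+(\tilde w-w_n)\pi^T\nu$, its objective exceeds that of $y$ by at least

$$
\pi^T\sigma+2\cdot10^6|w_n|\,|\tilde w-w_n| .
$$

This is positive unless $\tilde w=w_n$ and $\sigma=0$, in which case $\tilde u=u$. $\square$

In every application below, the entries of $y$ other than $w$ have modulus at most $2\cdot10^5w_n^2$. The bound $\|y\|_\infty\le10^5$ therefore holds throughout.

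Call round $n$ *loaded* once its cuts include the linearizations of $e_{11}$ and $e_{12}$ at $p_n$. In a loaded round, consider points whose first three coordinates agree with those of $p_n$. At such points $e_j=\Gamma_j=0$ for $j=11,12$. For $j\le10$ we have $e_j=s_j^2+b_j$, and $\Gamma_j$ depends on $s_j$ alone.

The function $\Gamma_j(s_j)$ is a minimum of terms $(s_j-s_j')^2+\text{const}$ with nonnegative constants, so $\sqrt{\Gamma_j}$ is 1-Lipschitz. Call $\beta_j=\Gamma_j(0)$ the *content* of register $j$. A new cut at $s_j=a$ makes $\Gamma_j(a)=0$ and replaces $\beta_j$ by $\min(\beta_j,a^2)$.

**Lemma 2.4** Two infeasible iterations after its beginning, round $n$ is loaded. With $\gamma=9w_n^2$, the first bank then contains a record of $(4^{-n},0)$ at scale $\gamma$, and the second contains a record at scale $200\gamma$.

**Proof:** Suppose that $w=w_n$, $q_1\le w_n^2$ and $s=0$. By **R2** and **R3**, $\Gamma_j(y)=h_j(y-p_{n-1})$ for every $e_j$ not yet linearized in this round.

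First take $w=w_n$, $q_1=-8w_n^2$, $b=0$, $t=0$, and choose $q_2$ so that $g_2=\gamma+144w_n^4$. Then $g_1=\gamma$ and $e_j=h_j(y-p_{n-1})$ for all $j$. By Lemma 2.3 this is the first iterate. Since $g_2\le5\gamma$, Lemma 2.2 shows that $e_{11}$ is linearized. The resulting cut depends only on $w$, so it is the linearization at $p_n$.

Next take $w=w_n$, $q_1=w_n^2$, $b=\gamma\kappa$, $t=G(b)$, and choose $q_2$ so that $g_2=\gamma+9w_n^4$. The map $D$ sends the two banks of $b$ to $\gamma(1,-1,0)$ and $200\gamma(1,0,0)$. Lemma 2.1(b) applies in both orders and gives $s=0$. Again $e_j=\Gamma_j$ for all $j$, so this is the second iterate. Here $e_{11}=0$, $e_{12}\ge10^5\gamma$ and the other $e_j$ are at most $12800\gamma$. Hence $e_{12}$ is linearized, and the round is loaded.

The contents are now $\beta_j=\kappa_j\gamma+\kappa_j'\gamma(1+4^{-n})$. The two banks thus hold

$$
\gamma\,(1,\ 4,\ 16+4^{1-n},\ 36,\ 64)\qquad\text{and}\qquad200\gamma\,(1,4,16,36,64),
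$$

as claimed. $\square$

**Lemma 2.5** In a loaded round $n$, let $\beta_A$ be a record of a configuration $z$ at scale $\gamma\le9w_n^2$, and let $\beta_B$ be a record at a scale $\gamma'\ge200\gamma$.

(a) If $z$ has a successor $z^+$, the next five iterates are infeasible. They leave $\beta_A$ unchanged and turn $\beta_B$ into a record of $z^+$ at scale $\tau^2\gamma^2\le\gamma/200$.

(b) If $z$ is halting, the next ten iterates are infeasible. The eleventh is $p_n$, and its cut begins round $n+1$.

**Proof:** Define a vector $a$ indexed by $B$, by $a=\tau\gamma\ell(z^+)$ in case (a) and $a=0$ in case (b). Since $\gamma\le9/4$, we have $0\le a_j\le9\tau\gamma\le10^{-3}\sqrt\gamma$. We show that the registers of $B$ are linearized at $s_j=a_j$, from the last to the first.

Suppose that this has been done for all but the first $l$ of them, where $1\le l\le5$. Define

$$
\bar s_A=0,\qquad \bar s_B=a,\qquad b_j=\Gamma_j(\bar s_j)-\bar s_j^2,\qquad t=G(b).
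$$

Then $b_A=\beta_A$. A register of $B$ that has been rewritten has $\Gamma_j(a_j)=0$ and $b_j=-a_j^2$. For the other $l$ registers of $B$, the Lipschitz property and $a_j\le10^{-3}\sqrt{\beta_j}$ give

$$
\Gamma_j(a_j),\ b_j\in[0.99\,\beta_j,\ 1.01\,\beta_j]. \tag{1}
$$

In particular $b_{B,1}\ge2\gamma$, so $\Phi_B(b)=a$ by Lemma 2.1(c) or (b).

Also $\|b_B\|_\infty\le83\,b_{B,1}$, so $Db_B=b_{B,1}(1,z')$ with $\|z'\|_\infty\le100$. As $b_{A,1}\le b_{B,1}$, Lemma 2.1(b) with the banks exchanged gives $\Phi_A(b)=0$. Thus $s=\Phi(b)=\bar s$, and $e_j=\Gamma_j$ for all $j$. By Lemma 2.3 this point is the next iterate.

Let $j$ be the $l$-th register of $B$. By (1), $e_j\ge0.99\beta_j$. The earlier registers of $B$ have $e_i\le1.01\beta_j/1.3$. Those of $A$ have $e_i\le81\gamma\le0.405\beta_j$, and the remaining $e_i$ vanish. Lemma 2.2 shows that $e_j$ is linearized next. Condition **R2** is preserved, and the induction continues. After five iterations $\beta_j=a_j^2$ for all $j\in B$, which proves (a).

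In case (b) we now have $\beta_B=0$. Suppose that the first $l\ge1$ contents of $A$ are unchanged and the others are zero. Take $b=\beta$ and $t=G(b)$. Lemma 2.1(a) gives $\Phi_A(b)=0$. Since $b_{B,1}=0$ and $\|b_A\|_\infty\le81b_{A,1}$, Lemma 2.1(b) gives $\Phi_B(b)=0$. So $s=0$, and this point is the next iterate by Lemma 2.3. By Lemma 2.2 the $l$-th register of $A$ is linearized at $s_j=0$.

After five such iterations $\beta=0$, and the linearizations of all $e_j$ at $p_n$ are present. Lemma 2.3 now returns $p_n$. This point is feasible, and its tangent plane begins round $n+1$. $\square$

The whole run can now be described. Let $T(n)$ be the number of steps of $\mathcal M$ on input $n$.

**Theorem 2.1** In the standard run on $(P_{\mathcal M})$, every master problem has a unique solution and $v_0$ is differentiable at every infeasible iterate.

(i) If $\mathcal M$ halts on every input $n\ge1$, then $y^{(k)}$ tends to the optimal solution $0$, and $L^k,U^k\to f^*$. The feasible iterates are $p_0,p_1,\dots$, and $p_n$ follows $p_{n-1}$ after exactly $5T(n)+13$ iterations.

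(ii) Otherwise, let $n\ge1$ be the least input on which $\mathcal M$ does not halt. All iterates after $p_{n-1}$ are infeasible, and they converge to the feasible non-stationary point $p_n$. The instance is not solved.

**Proof:** By Lemma 2.4, round $n$ loads the initial configuration for input $n$. The conclusion of Lemma 2.5(a) is the hypothesis of that lemma with the banks exchanged. So the run simulates one step of $\mathcal M$ every five iterations.

If $\mathcal M$ halts on $n$, the round ends at $p_n$ after $2+5T(n)+11$ iterations. All iterates of round $n$ are $O(2^{-n})$. Their master values $10^6\mu(w_n)+\omega^Tu$ are $O(4^{-n})$, and so is $f(p_n)$. This gives (i).

If $\mathcal M$ does not halt on $n$, the scales of both banks tend to zero. By (1) and $t=G(b)$, so do $b$ and $t$. Hence $y^{(k)}\to p_n$, while $U^k$ remains $f(p_{n-1})>0$. $\square$

### 2.1 Significance for convergence theory

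Three classical facts are needed.

1. The first-order theory of the real numbers is decidable [13].
2. The set of programs that halt on all inputs is $\Pi_2$-complete [11]. Here $\Pi_2$ is the class of properties of the form "for all $i$ there is a $k$ such that $Q(i,k)$" with $Q$ decidable.
3. Every partial computable function is computed by a machine with finitely many counters. A two-counter machine can simulate it by storing these counters as the exponents of $2,3,5,\dots$ in its first counter [10].

The simulation in 3 only multiplies, divides and tests divisibility by the primes in use, so other prime factors have no effect. Let the simulated machine first clear all counters except the first. Then, for any program, we obtain a two-counter machine which on input $n\ge1$ runs that program on the exponent of 2 in $n$.

**Theorem 2.2** The set of instances satisfying **A1**–**A3** that are solved by their standard run is $\Pi_2$-complete. It remains so when restricted to the problems $(P_{\mathcal M})$ started at $p_0$.

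**Proof:** Every choice in the standard run is the unique solution of a first-order formula in the preceding data, and existence of a multiplier is a first-order statement. So $U^k$ and $f^*$ are algebraic numbers that can be computed exactly. The instance is solved if and only if for every $i\ge1$ there is a $k$ with $U^k\le f^*+1/i$. This is a $\Pi_2$ property. Hardness follows from Theorem 2.1 and facts 2 and 3. $\square$

In particular, neither the solved nor the unsolved instances are recursively enumerable. Every system of sufficient conditions with mechanically checkable certificates must miss some solved instances. The same is true of conditions for failure.

**Remark 2.1** By Theorem 2.1, the hardness is unchanged if success is defined by $U^k-L^k\to0$, or by convergence of the iterates to an optimal point. As an illustration, take the program that on input $i$ runs the Collatz iteration from $i+1$ until it reaches 1. The standard run solves the resulting convex problem if and only if the Collatz conjecture is true.

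Nor is there a rate estimate covering the runs that do converge.

**Theorem 2.3** Let $1\ge\delta_0\ge\delta_1\ge\cdots$ be a computable sequence of positive rationals tending to zero. Some problem $(P_{\mathcal M})$ is solved by its standard run and has $U^k-f^*\ge\delta_k$ for every $k$.

**Proof:** Let $K(i)$ be the least $k$ with $\delta_k\le4^{-2^{i+1}}$. Apply fact 3 to a program that computes $K(i)$ and then counts it down to zero. The resulting machine halts on every $n\ge1$ and has $T(2^i)\ge K(i)$.

Let $p_n$ be the last feasible iterate up to iteration $k$, so that $U^k=f(p_n)\ge4^{-n}$. If $n=0$ the claim is clear. Otherwise choose $i$ with $2^i\le n<2^{i+1}$. Round $2^i$ is complete, so $k\ge K(i)$ and $\delta_k\le4^{-n}$. $\square$

## 3 Arbitrary multipliers & feasibility restoration

The multipliers at the points $p_n$ are not unique, and the restarts in Section 2 use the choice $\lambda=0$. Undecidability itself does not depend on that choice.

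In $(P_{\mathcal M})$, replace $(w,q_1,q_2)$ by its value at $p_1$ and delete the constraints containing $e_{11}$ and $e_{12}$. Then $e_j=s_j^2+b_j$. Add a linking variable $r\in[-1,1]$ and use the objective

$$
f'=r^2-\sum_jb_j+\sum_jt_j .
$$

Call the result $(P'_{\mathcal M})$. It has 22 linking variables, 11 constraints and optimal value zero. Start it at $b=-\mathbf 1$, $t=G(b)$, $r=1$. By Lemma 2.1(a) this point has $s=0$, and together with $x=-\frac12$ it verifies **A3**.

**Theorem 3.1** Whatever multipliers and master solutions are chosen, Benders Decomposition in exact arithmetic solves $(P'_{\mathcal M})$ if and only if $\mathcal M$ halts on input 1. If $\mathcal M$ does not halt on that input, the iterates converge to a non-stationary point.

**Proof:** At a feasible point $(b',t',r')$ with $s'=0$, the choice $x=0$ solves the subproblem. Complementarity therefore gives every optimality cut at such a point the form

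$$
\eta\ge f'(y)-(r-r')^2+\sum_j\lambda_jb_j,\qquad\text{with }\lambda_jb_j'=0\text{ for all }j. \tag{2}
$$

At the starting point all $\lambda_j$ in (2) vanish. Until another feasible iterate occurs, the master problem thus sets $r=-1$.

In the variables $(b,t)$ the master problem is that of the loaded round 1, restricted to a slice containing its unique solution. Lemma 2.2 holds unchanged. So the iterates follow Lemma 2.5. If $\mathcal M$ does not halt, they are all infeasible and tend to $(b,t,r)=(0,0,-1)$, where $f'=1>f^*$.

If $\mathcal M$ halts, this point is reached and the cuts $b\le0$ are present. We claim that all later iterates have $s=0$ and are feasible. Suppose this holds so far, so that all optimality cuts have the form (2). In any master solution, replace $t$ by $G(b)$. By Lemma 2.1(a) the new point has $s=0$. It is therefore feasible and satisfies all feasibility cuts. The replacement strictly lowers the right-hand side of every cut (2) unless $t=G(b)$ already. This proves the claim.

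Now take a convergent subsequence of these iterates on which the set $\{j:b_j=0\}$ is constant. For consecutive indices $k<l$ of the subsequence, the last term of the cut made at $y^{(k)}$ vanishes at $y^{(l)}$. Hence

$$
f^*\ge L^{l-1}\ge f'(y^{(l)})-(r^{(l)}-r^{(k)})^2,
$$

and $U^k\to f^*$. $\square$

The restoration algorithm of [6] has parameters $m_1>1$ and $\epsilon_1,\epsilon_2>0$. At an infeasible iterate, let $\hat c$ be the constraint values at a solution of the feasibility problem. The algorithm also solves the subproblem with the relaxed constraints $c\le m_1\max(\epsilon_1\mathbf 1,\hat c)$, and adds the optimality cut given by its multipliers. It updates $U^k$ at feasible iterates with bounded multipliers, which we read as meaning that a finite multiplier is returned. It stops when $U^k-L^k<\epsilon_2$.

**Theorem 3.2** Fix $m_1>1$, $\epsilon_1>0$ and $0<\epsilon_2\le1$. It is undecidable whether this algorithm, in exact arithmetic, terminates on an instance satisfying **A1**–**A3**. This holds with a linear objective and 21 linking variables. No computable function of the instance bounds the length of the terminating runs.

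**Proof:** Delete the variable $r$ from $(P'_{\mathcal M})$. The objective is then linear, the first cut represents it exactly, and $U^0\ge10$.

The solution of the feasibility problem is strictly feasible in the relaxed subproblem. It is also optimal there, because the objective does not depend on $x$. So the relaxed multipliers vanish, and the additional cut repeats the first one. The iterates again follow Lemma 2.5.

If $\mathcal M$ does not halt on input 1, then $U^k\ge10$ and $L^k\le0$ for ever. If it halts, the run reaches $(b,t)=(0,0)$ and stops with $U^k=L^k=0$. Halting on a fixed input is undecidable, and a computable bound on the terminating runs would decide it. $\square$

### 3.1 Further discussion

The example of [6] has one linking variable. For quadratic data that case can be settled completely.

**Proposition 3.1** For instances satisfying **A1**–**A3** with $d=1$, it is decidable whether the standard run solves the instance.

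**Proof:** If the first cut does not exist, compare $v(y^{(0)})$ with $f^*$. If its slope is zero, $y^{(0)}$ is optimal. By symmetry we may therefore assume that the slope is positive. Let $\underline y$ be the least feasible point.

Until a feasible point is found, the run is Newton's iteration for the convex function $v_0$, started at $\min Y$. It increases to $\underline y$. It reaches $\underline y$ in finitely many steps exactly when $\underline y=\min Y$ or $v_0$ is affine on some interval $[\underline y-\epsilon,\underline y]$. This is a first-order condition. If it fails, compare $v(y^{(0)})$ with $f^*$.

If it holds, examine the subproblem at $\underline y$. If there is no multiplier, the run breaks off and its final upper bound can be compared with $f^*$. If the cut has nonnegative slope, $\underline y$ is optimal.

In the remaining case all later iterates lie in $[\underline y,y^{(0)}]$ and are feasible. At an interior point $v$ has a subgradient $\psi$, and **A3** applied to the minimization of $f-\psi y$ supplies a multiplier. All slopes lie between those at the two end points, so they are bounded in modulus by some $C$. Then $f^*\ge L^{l-1}\ge v(y^{(k)})-C|y^{(l)}-y^{(k)}|$ for all sufficiently large $k<l$, and compactness gives $U^k\to f^*$. $\square$

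The least number of linking variables that gives undecidability is left open.

Like the example of [6], the results here concern exact arithmetic. The residuals are essentially squared at each simulated step, so a positive feasibility tolerance ends the simulation quickly. The problems $(P_{\mathcal M})$ are themselves easy, since they share one optimal solution and one Slater point. The difficulty comes from the decomposition, which obtains objective information only at feasible iterates.
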